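# Stochastic Shortest Paths via Linearity Testing: The Exact Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the path most likely to meet a deadline when edge lengths are independent and normally distributed, with nonnegative means, and the deadline is at least the smallest mean of a path. Nikolova, Kelner, Brand and Mitzenmacher solved it in time $n^{O(\log n)}$. We show that under the Strong Exponential Time Hypothesis (SETH) the optimal running time is $n^{(1/4+o(1))\log_2 n}$, up to a polynomial in the input length. The upper bound is unconditional and holds in all graphs. The lower bound holds already for acyclic or undirected graphs of maximum degree three with $O(\log^2 n)$-bit data. We also prove that the decision version is LOGNP-hard, and that it is not in LOGNP unless that class contains the satisfiability of size-$n$ branching programs with $\log^2 n$ variables.

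## 1 Introduction

A traveler with a deadline cares about the variance of a route as well as its mean. When travel times are independent and normal, these two numbers determine the chance of being on time, but the dependence is nonlinear and subpaths of a best route need not be best. Nikolova, Kelner, Brand and Mitzenmacher [13] showed that if some route meets the deadline on average, then a best route is an extreme point of a convex region in the mean–variance plane. Listing the extreme points takes time $n^{O(\log n)}$. They asked whether the problem has a polynomial algorithm, or is instead complete for the class LOGNP of Papadimitriou and Yannakakis [14].

A large number of extreme points only shows that listing them is slow. An algorithm might still find the best one without inspecting the rest. We show that under SETH no algorithm improves on the list, even in the leading constant of the exponent. All logarithms are to base two.

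### 1.1 Our Results

Our main result (Theorem 2) is that SETH rules out time $n^{(1/4-\varepsilon)\log n}$ for every $\varepsilon>0$. The hard graphs have maximum degree three and $O(\log^2 n)$-bit data, so the constant is the same whether $n$ counts vertices, edges or input bits. The bound also holds under a weaker hypothesis than SETH, about nondeterministic branching programs.

The proof reduces satisfiability on $N$ variables to a graph with about $2^{2\sqrt N}$ vertices. A path in our basic gadget spells out the table of a function on a cube of dimension $\sqrt N$. Its mean and variance lie on a fixed parabola only if that function is affine, and the slopes of the function then encode a truth assignment. Gadgets placed in series stay on the parabola only if they encode the same assignment.

We then prove a matching upper bound (Theorem 3). In any directed or undirected graph, the enumeration of [13] runs in time $n^{(1/4+o(1))\log n}$ times a polynomial in the input length. Here the algorithm is the existing one, and our contribution is its analysis.

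Finally we turn to LOGNP (Theorem 4). The decision problem has witnesses of $O(\log^2 n)$ bits, and it is hard for all problems whose $O(\log^2 n)$-bit witnesses can be checked in nondeterministic logarithmic space. Hence a polynomial algorithm would put LOGNP in P, while LOGNP-completeness would make this whole class equal to LOGNP.

### 1.2 Related Work

The extreme points in [13] correspond to the pieces of a parametric shortest path problem. Gusfield [7] bounded their number by $n^{\log n+O(1)}$; see also [5]. Carstensen [3] and Mulmuley and Shah [10] gave graphs with $n^{\Omega(\log n)}$ pieces, and Gajjar and Radhakrishnan [5] gave planar ones. These constructions count pieces and do not give hardness of finding the best one. Nikolova [11] gave approximation schemes for the deadline objective, and Nikolova, Brand and Karger [12] proved hardness for other, non-monotone objectives. We know of no published superpolynomial lower bound for the problem of [13] itself.

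We borrow several ideas. Layers of numbered rows, joined by links that shift the row at a quadratic cost, come from [3, 10, 5]. Gajjar and Radhakrishnan also use a variance to penalize paths that change slope. Branching programs as a source of fine-grained hardness are due to Abboud, Hansen, Vassilevska Williams and Williams [1]. Our upper bound refines Gusfield's midpoint recursion, using vertex sampling as in Ullman and Yannakakis [15] and the ordered trees of Gilbert and Moore [6]. The short witnesses imitate Megiddo's parametric search [9].

## 2 Problem definitions and branching programs

### 2.1 Stochastic Shortest Path definition

The input is a directed or undirected graph with $n$ vertices and no loops or parallel edges, a source $S$, a destination $T$ and a deadline $t$. Edge $e$ has an independent normal length with mean $\mu_e\ge0$ and variance $v_e>0$. All data are integers, since rational data can be scaled. We write $|I|$ for the input length.

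A path $P$ arrives on time with probability $\Phi(\mathrm{sc}(P))$, where $\Phi$ is the standard normal distribution function and
$$\mathrm{sc}(P)=\frac{t-\mu(P)}{\sqrt{v(P)}},\qquad \mu(P)=\sum_{e\in P}\mu_e,\qquad v(P)=\sum_{e\in P}v_e .$$
We seek a simple $ST$-path of maximum *score* $\mathrm{sc}(P)$. As in the main theorem of [13], we assume throughout that $t\ge\min_P\mu(P)$. The *decision problem* asks, for a given rational $\theta\ge0$, whether some path has score at least $\theta$.

### 2.2 Parametric Shortest Path definition

For $\lambda>0$ give edge $e$ the length $\mu_e+\lambda v_e$, and let $d_\lambda$ be the resulting distance. The *dominant* is the convex hull of the points $(\mu(P),v(P))$ of all $ST$-paths, plus the nonnegative quadrant. Each of its extreme points is the unique minimizer of $\mu+\lambda v$ for all $\lambda$ in some open interval.

**Fact 1** ([13, Theorem 2 and its proof]; the enumeration method goes back to [4]). *Some path of maximum score maps to an extreme point of the dominant. The extreme points, with a path for each, can be listed in time $\mathrm{poly}(|I|)$ per point.*

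### 2.3 Branching programs

A *branching program* on $N$ Boolean variables is a layered directed multigraph with a start node in the first layer and an accept node in the last. Each edge carries a literal or the constant true. The program is *satisfiable* if some assignment makes all labels true on some path from start to accept. Its *size* $s$ is its number of edges. A CNF formula is such a program, with one bundle of parallel edges per clause.

SETH [8] asserts that there is no $\varepsilon>0$ such that, for every fixed $w$, satisfiability of $w$-CNF formulas can be decided in time $O(2^{(1-\varepsilon)N})$.

## 3 Hardness with normal distributions

We first work with layered networks whose edges carry integer labels $(x_e,y_e)$. If a source–sink path has label sums $(X,Y)$, its *excess* is $Y-X^2$. The path is *tight* if its excess is zero. Means and variances are introduced at the end.

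Fix integers $k,c\ge1$ and a power of two $u\ge2$, and put
$$\Gamma=8ku,\qquad M=\Gamma^c,\qquad B=2^{k+4}M,\qquad \beta_i=B^{k-i}\quad(1\le i\le k).$$
The set $Z$ of *rows* consists of the integers in $[0,M)$ whose base-$\Gamma$ digits, numbered $0,\dots,c-1$, are all at most $2k(u-1)$. Let $\tau_l(z)=z\bmod\Gamma^l$. Since $2k(u-1)<(\Gamma-1)/4$, every row satisfies
$$0\le\tau_l(z)<\Gamma^l/4. \tag{1}$$

### 3.1 Squaring in a sparse network

We need to charge $(z'-z)^2$ for moving from row $z$ to row $z'$. A complete bipartite graph would have too many edges, so we change one digit at a time.

Given sets $A_0,\dots,A_{c-1}\subseteq\{0,\dots,u-1\}$, a *link* has $2c+1$ layers, each a copy of $Z$. Its $2c$ steps treat the digits in the order
$$c-1,\dots,1,0,\;0,1,\dots,c-1 .$$
A step for digit $l$ has an edge from $z$ to $z+r\Gamma^l$ for each $r\in A_l$ such that this is again a row. No carries occur. The edge costs
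$$2r^2\Gamma^{2l}-4r\Gamma^l\tau_l(z)\ \text{ in the first half},\qquad 2r^2\Gamma^{2l}+4r\Gamma^l\tau_l(z)\ \text{ in the second half}.$$
Each cost has absolute value at most $6M^2$. A path through the link is *balanced* if, for every digit, it uses the same increment in both halves.

**Lemma 1.** *A path through a link from $z$ to $z'$ has cost $Q\ge(z'-z)^2$, with equality exactly when it is balanced.*

*Proof.* Let $r_l$ and $r_l'$ be the two increments of digit $l$. At the first of these steps the lower digits are still those of $z$. At the second they are already those of $z'$. Hence
$$Q=\sum_l\Big[2(r_l^2+r_l'^2)\Gamma^{2l}+4\Gamma^l\big(r_l'\tau_l(z')-r_l\tau_l(z)\big)\Big].$$
Expanding the square of $z'-z=\sum_l(r_l+r_l')\Gamma^l$ gives
$$(z'-z)^2=\sum_l\Big[(r_l+r_l')^2\Gamma^{2l}+2(r_l+r_l')\Gamma^l\big(\tau_l(z')-\tau_l(z)\big)\Big].$$
Subtracting,
$$Q-(z'-z)^2=\sum_l\Gamma^l(r_l'-r_l)\Big[\Gamma^l(r_l'-r_l)+2\tau_l(z)+2\tau_l(z')\Big].$$
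By (1), the bracket has the sign of $r'_l-r_l$ whenever that integer is nonzero. So each term is nonnegative, and it vanishes only if $r_l=r'_l$. ∎

### 3.2 A linearity test along a path

Order the cube $\{0,1\}^k$ by the reflected Gray code. This lists the $(k-1)$-dimensional code with $\omega_k=0$, followed by its reverse with $\omega_k=1$. Consecutive points differ in one coordinate. Let $E_i$ be the set of consecutive pairs that differ in coordinate $i$. By induction, $E_i$ has exactly one pair for each setting of $\omega_{i+1},\dots,\omega_k$, so $|E_i|=2^{k-i}$.

Consider a function $z:\{0,1\}^k\to Z$. Let $\partial_iz$ be its value with $\omega_i=1$ minus its value with $\omega_i=0$, and let $\bar z_i$ be the average of those two values. Put $\chi_i(\omega)=2\omega_i-1$, and let $\mathbf E$ denote the average over the cube. Let $D_i$ be the average of $(\partial_iz)^2$ over the pairs in $E_i$ only. Define
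$$\mathcal X(z)=2\sum_i\beta_i\,\mathbf E[z\chi_i],\qquad \mathcal Y(z)=\sum_i\beta_i^2D_i+4\sum_{i<j}\beta_i\beta_j\,\mathbf E[z^2\chi_i\chi_j].$$
Every term involves only one point of the cube or two consecutive points. This is what allows a path to add the terms up.

**Lemma 2.** *We have $\mathcal Y(z)\ge\mathcal X(z)^2$, with equality exactly when every $\partial_iz$ is constant.*

*Proof.* Let $a_i=\mathbf E[\partial_iz]=2\mathbf E[z\chi_i]$, so that $\mathcal X=\sum_i\beta_ia_i$. For $j\ne i$, pairing points along coordinate $i$ gives
$$\mathbf E[z^2\chi_i\chi_j]=\mathbf E[\partial_iz\cdot\bar z_i\chi_j],\qquad a_j=2\mathbf E[\bar z_i\chi_j].$$
Therefore $\mathcal Y-\mathcal X^2=\sum_i\Theta_i$, where
$$\Theta_i=\beta_i^2(D_i-a_i^2)+4\beta_i\sum_{j>i}\beta_j\,\mathbf E\big[(\partial_iz-a_i)\,\bar z_i\chi_j\big].$$
If $\partial_iz$ is constant then $\Theta_i=0$. This proves equality when all of them are constant. In general, $\sum_{j>i}\beta_j\le2\beta_i/B$ and $|\bar z_i|\le M$ give
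$$\Theta_i\ge\beta_i^2\Big(D_i-a_i^2-\frac{8M}{B}\,\mathbf E|\partial_iz-a_i|\Big). \tag{2}$$

Now let $i$ be the first index for which $\partial_iz$ is not constant, and let $\eta$ be its standard deviation. The variance is half the mean squared difference of two independent samples. Our function takes at least two integer values on $2^k$ points, so $\eta^2\ge4^{-k}$. Hence $M/B\le\eta/16$.

For $h<i$ we have $\partial_h\partial_iz=\partial_i\partial_hz=0$. Thus $\partial_iz$ depends only on $\omega_{i+1},\dots,\omega_k$, and it has the same distribution on $E_i$ as on the whole cube. So $D_i-a_i^2=\eta^2$, and (2) gives $\Theta_i\ge\beta_i^2\eta^2/2$.

For $h<i$ we have $\Theta_h=0$. For $h>i$, (2) gives $\Theta_h\ge-\beta_h^2M^2(1+16/B)\ge-2\beta_h^2M^2$. These terms sum to at least $-4\beta_i^2(M/B)^2\ge-\beta_i^2\eta^2/64$. The total is therefore positive. ∎

A *box* is a set $A=\prod_{i,l}A_{i,l}$ of $k\times c$ arrays, where each $A_{i,l}\subseteq\{0,\dots,u-1\}$ is nonempty. For an array $a$ with entries in $\{0,\dots,u-1\}$ put
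$$\mathrm{code}(a)=2^{k+1}\sum_{i,l}a_{i,l}\,\Gamma^lB^{k-i}.$$
This map is injective, because $u\le\Gamma$ and $\Gamma^c\le B$.

**Lemma 3.** *For each box $A$ there is a layered network of size $O(cu2^kM)$, with $|x_e|\le B^k$ and $|y_e|\le B^{2k}$, in which every source–sink path has nonnegative excess. The values of $X$ on its tight paths are exactly the numbers $\mathrm{code}(a)$ with $a\in A$. The number of layers does not depend on $A$.*

*Proof.* For each point $\omega$, in Gray order, take an entry copy and an exit copy of $Z$. Join entry row $z$ to exit row $z$ by an edge labeled
$$x=2z\sum_i\beta_i\chi_i(\omega),\qquad y=2^{k+2}z^2\sum_{i<j}\beta_i\beta_j\chi_i(\omega)\chi_j(\omega).$$
For each pair in $E_i$, connect the exit layer of the earlier point to the entry layer of the later one by a link for the sets $A_{i,0},\dots,A_{i,c-1}$. If $\omega_i$ changes from 1 to 0, insert the link with all its edges reversed. A link edge of cost $Q_e$ gets the label $(0,\,2^{k+i}\beta_i^2Q_e)$. Attach a source to the first layer and a sink to the last, by edges labeled $(0,0)$.

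Each link has at most $2cuM$ edges, which gives the size. We have $|x_e|\le4MB^{k-1}\le B^k$ and $|y_e|\le 6\cdot4^kM^2B^{2k-2}\le B^{2k}$.

A path selects a row $z(\omega)$ at each $\omega$. By construction $X=2^k\mathcal X(z)$. By Lemma 1, $Y\ge4^k\mathcal Y(z)$, with equality exactly when the path is balanced in every link. By Lemma 2 the excess is nonnegative, and it is zero exactly when all links are balanced and all $\partial_iz$ are constant.

On a tight path, let $a_{i,l}\in A_{i,l}$ be the increments in one link of $E_i$. Then $\partial_iz=2\sum_la_{i,l}\Gamma^l$ everywhere, and so $X=\mathrm{code}(a)$.

Conversely, given $a\in A$, put $z(\omega)=2\sum_{i,l}\omega_ia_{i,l}\Gamma^l$. Its digits are at most $2k(u-1)$, so its values are rows. Using the increment $a_{i,l}$ in both halves of each link of $E_i$ gives a tight path with $X=\mathrm{code}(a)$. ∎

### 3.3 The reduction

**Theorem 1.** *A branching program of size $s$ on $N\ge2$ variables can be transformed into a stochastic shortest path instance on an acyclic graph of maximum degree three with*
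$$n\le s\log(2s)\cdot2^{2\sqrt N+O(N^{1/4}\log N)}$$
*vertices, in time polynomial in this bound. The data are positive integers of $O(\log^2n)$ bits, and $t>\min_P\mu(P)$. Every path has score at most 1, and some path has score 1 exactly when the program is satisfiable. The same holds if the edge directions are ignored.*

*Proof.* We may assume that the program has no isolated nodes and has a path from start to accept. Let $\Lambda$ be the number of edges on such a path. Take
$$k=\lceil\sqrt N\rceil,\qquad c=\log u=\lceil N^{1/4}\rceil .$$
An array has $kc\log u\ge N$ bits, and we identify the variables with $N$ of them. The arrays that satisfy a given edge label then form a box.

*Composition.* Replace each edge of the program by the network of Lemma 3 for its box, and multiply all $y$-labels by $\Lambda$. A source–sink path crosses $\Lambda$ of these networks. If its original label sums in them are $(X_h,Y_h)$, its excess is
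$$\Lambda\sum_hY_h-\Big(\sum_hX_h\Big)^2=\Lambda\sum_h(Y_h-X_h^2)+\sum_{h<h'}(X_h-X_{h'})^2\ \ge\ 0 .$$
It vanishes exactly when all the pieces are tight and all $X_h$ agree. Since the code is injective, this can be arranged along a given path of the program exactly when one array lies in all its boxes. So a tight path exists exactly when the program is satisfiable.

*Degrees.* Let $m$ be the current number of edges. Replace each vertex by an in-tree and an out-tree, with an edge from the root of the first to the root of the second. The trees have one leaf for each incoming or outgoing edge respectively, all at depth $\lceil\log m\rceil$, and every node has at most two children. If there is no such edge, the tree is just its root. Label all new edges $(0,0)$. Let $S$ be the in-root of the source and $T$ the out-root of the sink.

The graph is still layered and has maximum degree three. Its size has grown by a factor $O(\log m)$. The bound on $n$ follows from
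$$\log(cu2^kM)=k+c\log(8ku)+\log(cu)=2\sqrt N+O(N^{1/4}\log N).$$

*Distributions.* All directed $ST$-paths have the same number $H$ of edges. With $U=\Lambda B^k$ we have $|x_e|\le U$ and $|y_e|\le U^2$. Set
$$C=4H(H+1)U,\qquad t=2C,\qquad \mu_e=\frac CH-x_e,\qquad v_e=\frac{C^2}H+2Cx_e+y_e .$$
These are integers, with $\mu_e\ge C/H-U>0$ and $v_e\ge C^2/H-3CU>0$. They have $O(k\log B+\log n)=O(N+\log n)$ bits. This is $O(\log^2n)$ because $n\ge2^k$.

A directed $ST$-path has $|X|\le HU<C$, and
$$t-\mu(P)=C+X>0,\qquad v(P)=(C+X)^2+(Y-X^2).$$
So its score is at most 1, with equality exactly when it is tight.

If directions are ignored, any other $ST$-path has at least $H+1$ edges. It then satisfies
$$\mu(P)\ge(H+1)(C/H-U)>C,\qquad v(P)\ge(H+1)(C^2/H-3CU)>C^2,$$
so its score is below 1. ∎

Our main theorem follows.

**Theorem 2.** *Let $0<\varepsilon<1/4$. Suppose that the decision problem with $\theta=1$ can be solved in time $n^{(1/4-\varepsilon)\log n}\,\mathrm{poly}(|I|)$ on acyclic graphs, or on undirected graphs, of maximum degree three with $O(\log^2n)$-bit data. Then satisfiability of branching programs of size $2^{o(\sqrt N)}$ can be decided in time $2^{(1-4\varepsilon+o(1))N}$. In particular, SETH is false.*

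*Proof.* For such programs Theorem 1 gives $\log n\le(2+o(1))\sqrt N$. The reduction and the factor $\mathrm{poly}(|I|)$ cost $2^{O(\sqrt N)}$, and
$$(1/4-\varepsilon)\log^2n\le(1-4\varepsilon+o(1))N .$$
For fixed $w$, a $w$-CNF formula without repeated clauses is a program of size $O(N^w)$. ∎

An algorithm that finds an optimal path also solves the decision problem, so the same bound applies to it. The construction has an unconditional consequence as well.

**Corollary 1.** *For infinitely many $n$ there are graphs of maximum degree three, with $O(\log^2n)$-bit data, whose dominant has at least $n^{(1/4-o(1))\log n}$ extreme points.*

*Proof.* Apply Theorem 1 to the program with $N$ variables and a single edge labeled true. The dominant lies in the convex set $\{(\mu,v):v\ge0,\ \mu+\sqrt v\ge t\}$. The tight paths give at least $2^N$ distinct points on the strictly convex arc $v=(t-\mu)^2$, $\mu<t$, of its boundary. These points are extreme, and $\log n\le(2+o(1))\sqrt N$. ∎

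## 4 A matching upper bound

**Theorem 3.** *In any directed or undirected graph with nonnegative means, positive variances and $t\ge\min_P\mu(P)$, an optimal path can be found deterministically in time*
$$2^{\frac14\log^2n+O(\log^{3/2}n\,\log\log n)}\cdot\mathrm{poly}(|I|).$$

By Fact 1 it is enough to count extreme points. We replace undirected edges by pairs of opposite arcs and assume $n\ge4$. The notation of Section 3 is no longer in use.

Let $W=\sum_e(\mu_e+v_e)$. Two adjacent extreme points tie at a value of $\lambda$ that is a ratio of integers in $[1,W]$. So for each extreme point we can fix a $\lambda\in[1/(2W),2W]$ at which it is the unique minimizer. For the purpose of counting, increase the means by tiny generic amounts. At each of these finitely many values, the shortest $ST$-path is then unique and is one of the former shortest paths. Different extreme points thus give different paths.

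Put $\gamma=1/(8n)$ and cover $[1/(2W),2W]$ by $O(n\log(2W))$ *windows* $[\lambda_0,(1+\gamma)\lambda_0]$. Fix one window and write $d=d_{\lambda_0}$. Throughout the window,
$$d\le d_\lambda\le(1+\gamma)d. \tag{3}$$
Call a path *stable* if it is the unique shortest path between its ends for some $\lambda$ in the window. These values of $\lambda$ form an interval, and every subpath is uniquely shortest on that interval too. It remains to count stable $ST$-paths.

**Fact 2.** *Let $\mathcal P$ be a family of stable paths from $p$ to $z$, and $\mathcal P'$ a family of stable paths from $z$ to $p'$. At most $|\mathcal P|+|\mathcal P'|$ of their concatenations are stable.*

Indeed, the intervals within each family are disjoint, and a stable concatenation needs two intervals that meet. As $\lambda$ increases, each new meeting pair advances in at least one of the two families.

The idea of the count is that the pieces of a path should have fewer vertices available to them than the whole path. In an acyclic graph a topological order provides this. We first find a substitute for graphs with cycles.

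### 4.1 Separating the segments of a path

A *slab* is a set of the form $\{z:\alpha\le d(p,z)\le\alpha'\}$ or $\{z:\alpha\le d(z,p)\le\alpha'\}$. There are at most $2n^3$ nonempty slabs. A *cell* is an intersection of three slabs, so there are $O(n^9)$ cells.

**Lemma 4.** *Let a stable path be cut at vertices $p_0,\dots,p_q$, including its ends, into $q$ segments. There are cells $C_1,\dots,C_q$ such that $C_i$ contains the $i$-th segment and each vertex of the graph lies in at most $4\lceil\log n\rceil$ of them.*

*Proof.* Choose $\lambda$ in the window at which the path is shortest. Put $\pi(z)=d_\lambda(p_0,z)$ and $\pi_i=\pi(p_i)$.

A *block* is a run of consecutive segments, say from $p_f$ to $p_g$. With $\ell=\pi_g-\pi_f$, its *lens* is
$$\{z:d(p_f,z)\le\ell,\ d(z,p_g)\le\ell\}.$$
The lens is an intersection of two slabs and contains the block. By (3) and the triangle inequality, each $z$ in the lens has $\pi(z)$ in the interval $[\pi_f-\gamma\ell,\ \pi_g+\gamma\ell]$. We call this interval the *range* of the block.

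We process blocks recursively, starting with the whole path. In a block from $p_f$ to $p_g$, take the center $o=p_{\lfloor(f+g)/2\rfloor}$. For each segment, let $\xi<\xi'$ be the values of $|\pi(\cdot)-\pi(o)|$ at its two ends. Call the segment *long* if $\xi'\ge(1+4\gamma)\xi$. Segments touching $o$ are long.

The maximal runs of segments that are not long become the children of the block. Each child lies on one side of $o$ and has fewer than half as many segments as its parent. So there are at most $\lceil\log n\rceil$ generations.

A long segment after $o$ receives as its cell the intersection of the block's lens with the slab
$$\{z:\xi/(1+\gamma)\le d(o,z)\le\xi'\}.$$
For a long segment before $o$ we use $d(z,o)$ instead. By (3) the cell contains the segment. Take three long segments on one side, numbered away from $o$. Then $\xi_3\ge\xi_2'\ge(1+4\gamma)\xi_2\ge(1+4\gamma)\xi_1'$, so the first and third slabs are disjoint. Hence a vertex lies in at most four of the cells assigned in one block.

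It now suffices to show that the ranges in one generation are disjoint, since their lenses are then disjoint too. The range of a child is contained in that of its parent, so we need only compare siblings.

Suppose a child extends from distance $\xi>0$ to distance $\xi'$ from $\pi(o)$. None of its segments is long, so $\xi'\le(1+4\gamma)^n\xi\le2\xi$. Its range therefore lies on its own side of $\pi(o)$, at distances between $(1-\gamma)\xi$ and $(1+\gamma)\xi'$. A long segment separates it from the next child on that side, which thus starts at distance at least $(1+4\gamma)\xi'$. Since $(1-\gamma)(1+4\gamma)>1+\gamma$, the two ranges are disjoint. ∎

### 4.2 Counting stable paths

Put $\kappa=\lceil\sqrt{\log n}\rceil$ and $K=2^\kappa$. For integers $0\le x\le\lceil\log n\rceil$ and $j\ge0$, consider the stable paths that have given ends, at most $K^j$ edges, and all inner vertices in a given set $U$ with $|U|\le2^x$. Let $F(x,j)$ be the largest number of such paths over all choices of the ends and of $U$, or 1 if that is larger. Then $F(x,0)=1$. We write $a_+=\max(a,0)$.

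**Lemma 5.** *There is $\mathcal E=O(\log n\log\log n)$, independent of $x$ and $j$, such that for $j\ge1$,*
$$\log F(x,j)\le\mathcal E+\max_{\delta}\big[\delta\,(x-j\kappa)_++\log F(x-\delta,j-1)\big],$$
*where $\delta$ ranges over the integers from $0$ to $\Delta=\min(\kappa,x)$.*

*Proof.* Fix the ends and the set $U$, which we may take to be nonempty. Let $L=K^{j-1}$ and $r=\lceil2^x\ln(2n)/L\rceil$.

*Choosing cut vertices.* Form $R$ from $r$ independent uniform samples of $U$. A given set of $L$ vertices of $U$ is missed with probability at most $e^{-rL/|U|}\le1/(2n)$. So we can fix $R$ such that, on at least half of the paths being counted, every $L$ consecutive inner vertices include a member of $R$. Call these paths *good*.

Cutting a good path at its vertices in $R$ leaves segments of at most $L$ edges. Merge adjacent segments for as long as this bound can be kept. Any two adjacent segments then have more than $L$ edges together, so the number $q$ of segments is less than $2K$. Also $q\le|U|+1$. Hence $q\le2^{\Delta+1}$.

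*Arranging the segments in a tree.* Take the cells $C_i$ of Lemma 4. Let $\delta_i$ be the largest integer in $[0,\Delta]$ with $|U\cap C_i|\le2^{x-\delta_i}$. Either $\delta_i=\Delta$ or $2^{-\delta_i}<2|U\cap C_i|/2^x$. Therefore
$$\sum_i2^{-\delta_i}\le2+8\lceil\log n\rceil .$$

Gilbert and Moore [6] showed that for positive weights $w_1,\dots,w_q$ of total $w$, there is a full binary tree with leaves $1,\dots,q$ in this order in which leaf $i$ has depth at most $\log(w/w_i)+2$. We apply this with $w_i=2^{-\delta_i}$. Segment $i$ then has depth at most $\delta_i+g$, where
$$g=\big\lceil\log(2+8\lceil\log n\rceil)\big\rceil+2=O(\log\log n).$$

*Counting.* For $0\le h\le g+\Delta$, call a stable path *$h$-light* if it has at most $L$ edges and its inner vertices lie in $U\cap C$ for some cell $C$ with $|U\cap C|\le2^{x-(h-g)_+}$. A segment at depth $h$ of the tree is $h$-light.

Let $\mathcal A_{g+\Delta+1}$ be empty. Going downward in $h$, let $\mathcal A_h$ consist of the stable paths that are $h$-light or are concatenations, at a vertex of $R$, of two members of $\mathcal A_{h+1}$. The tree shows that every good path belongs to $\mathcal A_0$.

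Let $A_h$ be the largest number of members of $\mathcal A_h$ with the same ends. By Fact 2,
$$A_h\le O(n^9)\,F\big(x-(h-g)_+,\,j-1\big)+2r\,A_{h+1}.$$
Unrolling this recurrence, we find that the number of paths being counted is at most
$$2A_0\le O(n^9)\,(g+\Delta+1)\,(2r)^g\max_{0\le\delta\le\Delta}(2r)^\delta F(x-\delta,j-1).$$
Now $\log(2r)\le(x-j\kappa)_++O(\kappa)=O(\log n)$. Hence $g\log(2r)=O(\log n\log\log n)$, and
$$\delta\log(2r)\le\delta(x-j\kappa)_++O(\kappa^2).$$
Since $\kappa^2=O(\log n)$, the lemma follows. ∎

*Proof of Theorem 3.* Let $\phi(x,y)$ be the maximum of $a(x-a)$ over $0\le a\le\min(x,y)$. We show by induction on $j$ that
$$\log F(x,j)\le\phi(x,j\kappa)+j\mathcal E .$$
The case $j=0$ is clear. For $j\ge1$, take $\delta$ as in Lemma 5, and let $a$ attain $\phi(x-\delta,(j-1)\kappa)$. Then $a+\delta\le\min(x,j\kappa)$, so $(x-j\kappa)_+\le x-a-\delta$. Consequently
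$$\delta(x-j\kappa)_++a(x-\delta-a)\le(a+\delta)(x-a-\delta)\le\phi(x,j\kappa),$$
which completes the induction.

Take $x=\lceil\log n\rceil$ and $j=\lceil x/\kappa\rceil$, so that all stable $ST$-paths are counted. Since $\phi\le x^2/4$ and $j=O(\sqrt{\log n})$, each window has at most
$$2^{\frac14\log^2n+O(\log^{3/2}n\log\log n)}$$
stable $ST$-paths. There are $\mathrm{poly}(|I|)$ windows. We list the extreme points by Fact 1 and keep the one with the best score. Nonnegative scores can be compared exactly by squaring. ∎

## 5 Extensions to limited nondeterminism

The class $\mathrm{NP}[\log^2n]$ consists of the languages whose members $w$ have witnesses of $O(\log^2|w|)$ bits that can be checked in polynomial time. Now require the checker to be a nondeterministic logarithmic-space machine with two-way access to the input and the witness. Let $\mathcal G$ be the closure of the resulting class under polynomial-time many-one reductions. This is a guess-then-check class in the sense of Cai and Chen [2]. It contains the satisfiability of formulas, and of branching programs, of size $n$ with $\log^2n$ variables.

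LOGNP is closed under polynomial-time reductions, and deciding whether an explicitly listed set family has V-C dimension at least a given number is complete for it [14]. A shattered set has at most $\log|w|$ elements, so it can be written in $O(\log^2|w|)$ bits. It can be checked in logarithmic space by searching the family for each of its subsets in turn. Hence $\mathrm{LOGNP}\subseteq\mathcal G$.

**Theorem 4.** *The decision problem belongs to $\mathrm{NP}[\log^2n]$. It is hard for $\mathcal G$, and hence for LOGNP, even with $\theta=1$ on acyclic or undirected graphs of maximum degree three. In particular, it is in P only if $\mathrm{LOGNP}\subseteq\mathrm P$, and it is LOGNP-complete only if $\mathrm{LOGNP}=\mathcal G$.*

*Proof.* For hardness, fix an input $w$ and unroll the configuration graph of the checker for polynomially many steps. Label each transition by the value of the witness bit that it reads. This gives a branching program of size $\mathrm{poly}(|w|)$ on $N=O(\log^2|w|)$ variables. Since $2^{O(\sqrt N)}$ is polynomial in $|w|$, Theorem 1 is a polynomial-time reduction.

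For membership, the checker runs through the stages $j=0,\dots,\lceil\log n\rceil$. At stage $j$ it holds an open interval $J_j$ of parameters. For each ordered pair of vertices it also holds a walk that is shortest among those with at most $2^j$ edges throughout $J_j$, if such a walk exists. It starts with $J_0=(0,\infty)$.

For each pair, the candidates at the next stage are at most $n$ concatenations of two stored walks, and their lengths are linear in $\lambda$. The crossing points of these lines, $O(n^4)$ over all pairs, cut $J_j$ into subintervals. On each subinterval every pair has a fixed best candidate. The witness names one subinterval as $J_{j+1}$, using $O(\log n)$ bits. All walks have at most $2n$ edges, so all numbers have polynomial length.

After the last stage the checker holds a shortest $ST$-walk, which is a simple path because lengths are positive. It accepts if this path has score at least $\theta$, so it never accepts wrongly. Conversely, by Fact 1 there is an irrational $\lambda$ at which every shortest $ST$-path has maximum score. This value is never a crossing point. The witness that keeps it in every $J_j$ therefore leads to a path of maximum score. ∎

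## 6 Conclusion

For normal edge lengths with nonnegative means, and a deadline that some path meets on average, we have shown that under SETH the exact problem has time complexity $n^{(1/4+o(1))\log n}$, up to a polynomial in the input length. Listing the extreme points attains this bound, and restricting to graphs of degree three does not lower it. We have also shown that the problem is LOGNP-hard.

Two questions remain open. We have placed the decision problem between $\mathcal G$-hardness and membership in $\mathrm{NP}[\log^2n]$, but we have not identified a class for which it is complete. Our hard graphs are also not planar, and the best constant in the exponent for planar graphs may be smaller than $1/4$.

## References

1. A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends. In *Proc. of STOC*, 2016. arXiv:1511.06022.
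2. L. Cai and J. Chen. On the amount of nondeterminism and the power of verifying. *SIAM Journal on Computing*, 26(3), 1997.
3. P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. Ph.D. thesis, University of Michigan, 1983.
4. M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23(4), 1976.
5. K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *Proc. of FOCS*, 2019. arXiv:1811.05115.
6. E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38(4), 1959.
7. D. Gusfield. *Sensitivity analysis for combinatorial optimization*. Ph.D. thesis, University of California, Berkeley, 1980.
8. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.
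9. N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, 30(4), 1983.
10. K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2), 2001.
11. E. Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. In *Proc. of APPROX*, 2010.
12. E. Nikolova, M. Brand, and D. R. Karger. Optimal route planning under uncertainty. In *Proc. of ICAPS*, 2006.
13. E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *Proc. of ESA*, 2006.
14. C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *Journal of Computer and System Sciences*, 53(2), 1996.
15. J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20(1), 1991.
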